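# The Facet Defining Box Inequalities of Symmetric QAP-Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaibel showed that certain 1-box inequalities define facets of the polytope of the symmetric quadratic assignment problem with $m$ objects and $n$ locations. For all $2\le m\le n$, we determine exactly which box inequalities, with one, two, or four boxes, define facets of this polytope other than those given by its basic linear relaxation. The answer is a short list of explicit conditions on $m$, $n$, the side lengths of the boxes, and the integer parameter of the inequality. In particular, inequalities with four nonempty boxes yield facets. For large $m$ the number of distinct box facets has order $m3^{m+n}$, whereas there are only $O(m2^{m+n})$ 1-box facets.

## 1 Introduction

In the symmetric quadratic assignment problem (QAP), $m$ objects are to be placed at $n\ge m$ locations. One looks for an injective map $\pi$ that minimizes
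$$\sum_i c_{i,\pi(i)}+\sum_{i<k}d_{\{i,k\},\{\pi(i),\pi(k)\}}.$$
Linearizing this objective leads to a polytope $\mathcal{SQAP}_{m,n}$.

Jünger and Kaibel (2001) introduced the *box inequalities*, which have one, two, or four boxes. Projecting their result for $m=n$, Kaibel (1997b, Theorem 7) showed that the 1-box inequality with box $P\times Q$ and parameter $\beta$ defines a facet of $\mathcal{SQAP}_{m,n}$ if
$$n\ge7,\qquad \beta\ge2,\qquad \beta+2\le|P|,|Q|\le n-3,\qquad |P|+|Q|\le n+\beta-5.$$

For the non-symmetric polytope with $m=n$, sufficient conditions for one and two boxes go back to Kaibel (1997a) and Jünger and Kaibel (2001); see the summary by Aurora and Tiwary (2020). Such results pass to the symmetric polytopes by projection. The curtain facets of Jünger and Kaibel (2000) are special 2-box facets. Further facets of the non-symmetric polytope were found by Aurora and Mehta (2014) and by Aurora and Tiwary (2020). The former note that the earlier box facets all have one or two boxes, and we know of no facet result for four nonempty boxes.

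In this paper we decide, for every box inequality and all $2\le m\le n$, whether it defines a facet of $\mathcal{SQAP}_{m,n}$ that is not already given by the basic relaxation of Kaibel (1997b). The main part is the case of four boxes. For $n\ge7$, the sufficiency of our 1-box conditions is essentially contained in the non-symmetric results just mentioned, and so is part of the sufficiency for two boxes. We prove all cases from scratch.

Section 2 defines the polytopes and the inequalities, and Section 3 states the classification. Section 4 reduces the facet question to questions about $3\times3$ tables. The proofs are completed in Sections 5 and 6, and Section 7 lists open problems.

## 2 QAP-Polytopes and Box Inequalities

Let $2\le m\le n$. Objects are called *rows*, locations are called *columns*, and a pair $(i,j)$ is a *node*. For an assignment $\pi$, let $x_{ij}=1$ if $\pi(i)=j$, and $x_{ij}=0$ otherwise. Two rows $i\ne k$ and two columns $j\ne l$ form a *hyperedge* $\langle i,j,k,l\rangle$, whose variable is
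$$z_{\langle i,j,k,l\rangle}=x_{ij}x_{kl}+x_{il}x_{kj}.$$
The polytope $\mathcal{SQAP}_{m,n}$ is the convex hull of the vectors $(x,z)$. The inequalities of the relaxation in Kaibel (1997b, Theorem 5) are
$$x\ge0,\qquad z\ge0,\tag{1}$$
$$\sum_{i\le m}x_{ij}\le1,\tag{2}$$
$$\sum_{k\le m,\ k\ne i}z_{\langle i,j,k,l\rangle}\le x_{ij}+x_{il},\tag{3}$$
$$\sum_{i\le m}(x_{ij}+x_{il})-\sum_{i<k\le m}z_{\langle i,j,k,l\rangle}\le1.\tag{4}$$
A facet is *non-basic* if none of these inequalities defines it.

We add dummy rows $m+1,\dots,n$ and regard assignments as permutations. Let $\mathcal A_m$ be the space of functions on the permutations that are affine in the variables with rows at most $m$. The slacks of (2), (3), and (4) are the sums of $x_{dj}$, of $z_{\langle i,j,d,l\rangle}$, and of $z_{\langle d,j,d',l\rangle}$ over the dummy rows $d$, respectively over the pairs $d<d'$ of dummy rows.

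Let $u,v\in\{0,\pm1\}^n$ be nonzero, with $u_i=0$ for $i>m$, and let $\beta\in\mathbb Z$. Put
$$L(\pi)=\sum_i u_iv_{\pi(i)},\qquad g=\tfrac12(L-\beta)(L-\beta+1).$$
The *box inequality* is $g\ge0$. Written out, it is
$$(\beta-1)\sum_{u_iv_j=1}x_{ij}-\beta\sum_{u_iv_j=-1}x_{ij}-\sum_{\langle i,j,k,l\rangle}u_iu_kv_jv_l\,z_{\langle i,j,k,l\rangle}\le\frac{\beta(\beta-1)}2.\tag{5}$$

For $a\in\{+,0,-\}$, the *classes* $P_a$ and $Q_a$ consist of the rows and columns where $u$ and $v$ have sign $a$. Their sizes are $p_a$ and $q_a$. Thus $P_0$ includes the dummy rows. We write
$$P=P_+\cup P_-,\quad Q=Q_+\cup Q_-,\quad p=|P|,\quad q=|Q|,\quad \bar p_a=\min\{p_a,2\},\quad \bar q_a=\min\{q_a,2\},$$
$$s=p+q-n,\qquad T_0=\max\{s,\beta-1,-\beta\}.$$
The *boxes* are the nonempty sets $P_a\times Q_b$ with $a,b\in\{+,-\}$. Note that a hyperedge meeting four boxes has coefficient $-1$ in (5).

Negating $u$ or $v$ while replacing $\beta$ by $1-\beta$ leaves $g$ unchanged. We call this a *sign change*.

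A permutation is *tight* if $L\in\{\beta-1,\beta\}$. Let $\mathcal V$ be the space of functions in $\mathcal A_n$ that vanish on all tight permutations. Then (5) defines a facet if and only if $g\ne0$ and $\mathcal V\cap\mathcal A_m=\mathbb Rg$. The space $\mathcal A_n$ is preserved by transposition, that is, by interchanging the roles of rows and columns.

## 3 The Facets among the Box Inequalities

Up to sign changes, the following three theorems cover all box inequalities.

**Theorem 1 (one box).** *Let $p_-=q_-=0$. Then (5) defines a non-basic facet of $\mathcal{SQAP}_{m,n}$ if and only if*
$$\beta\ge2,\qquad p,q\ge\beta+1,\qquad p+q\le n+\beta-2.$$

**Theorem 2 (two boxes).**

*(i) Let $p_-=0$ and $p_+,q_+,q_-\ge1$. Then (5) defines a non-basic facet of $\mathcal{SQAP}_{m,n}$ if and only if $3\le p\le n-3$, $q_0\ge4$, and*
$$\min\{p,\ 2q_+-\beta+1,\ 2q_-+\beta\}-T_0\ \ge\ \bar q_++\bar q_-.\tag{6}$$

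*(ii) Let $q_-=0$ and $q_+,p_+,p_-\ge1$. The same criterion holds with the letters $p$ and $q$ interchanged, except that $p_0=3$ is also allowed when $m=n-3$ and $\min\{p_+,p_-\}=1$.*

The 2-box conditions as quoted by Aurora and Tiwary (2020) admit $p_0=3$ for $m=n$. The proof of Theorem 2 shows that this boundary value has to be excluded.

For $a,b\in\{+,-\}$, let $\beta_{ab}=\beta$ if $a\ne b$, and $\beta_{ab}=1-\beta$ if $a=b$.

**Theorem 3 (four boxes).** *Let $p_+,p_-,q_+,q_-\ge1$. Then (5) defines a non-basic facet of $\mathcal{SQAP}_{m,n}$ if and only if the following conditions hold.*

*(i) We have $p_0,q_0\ge3$ and $p_0+q_0\ge7$. If $\min\{p_+,p_-\}=\min\{q_+,q_-\}=1$, then $p_0,q_0\ge4$.*

*(ii) For all $a,b\in\{+,-\}$,*
$$\min\{p,q\}\ge\beta_{ab}+3,\tag{7}$$
$$p_a+q_b\ge\beta_{ab}+1+\bar p_a\bar q_b,\tag{8}$$
$$n+p_a-p_{-a}+q_b-q_{-b}\ge\beta_{ab}-1+2\bar p_a+2\bar q_b.\tag{9}$$

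For example, $u=v=(1,1,1,-1,0,0,0,0)$ and $\beta=1$ give a facet for $n=8$ and $4\le m\le8$.

**Corollary 4.** *For $32\le m\le n$, the box inequalities define $\Theta(m3^{m+n})$ distinct facets of $\mathcal{SQAP}_{m,n}$. Those with one box define $O(m2^{m+n})$ facets, and those with two boxes define $O(m2^m3^n)$.*

## 4 Projecting onto the Boxes

### Tables

The *table* of a (partial) permutation records the numbers $N_{ab}$ of its nodes in $P_a\times Q_b$. Such nodes have *type* $(a,b)$. We abbreviate
$$A=(+,+),\qquad B=(+,-),\qquad C=(-,+),\qquad D=(-,-),$$
and use the same letters for the corresponding counts. The *sign* of a node $(i,j)$ is $u_iv_j$. We have $L=A+D-B-C$, and we put $T=A+B+C+D$. Note that $L\equiv T\pmod 2$.

The *matching* $\mu$ of a permutation is its set of nodes in $P\times Q$. Rows of $P$ and columns of $Q$ not met by $\mu$ are *free*. A matching in $P\times Q$ arises from a permutation exactly if $T\ge s$, and then $N_{00}=T-s$.

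Matchings and tables of tight permutations are called tight. We write $t+X$ for the table obtained from $t$ by adding a node of type $X=(a,b)$ to the matching. This raises $N_{ab}$ and $N_{00}$ by one, and lowers $N_{a0}$ and $N_{0b}$ by one. If $t$ and $t+X$ are both tight, they form an *$X$-step*.

A partial permutation is *attainable* if it extends to a tight permutation. Tightness is preserved by permuting rows or columns within classes. Hence a partial permutation whose table is entrywise at most a tight table $t$ extends to a tight permutation with table $t$. We use this symmetry throughout.

### Two general observations

**Lemma 5.** *Let $u_i\ne u_{i'}$ and $v_j\ne v_{j'}$. Suppose that $u$ is not constant on the other rows and $v$ is not constant on the other columns. Let $\varphi$ be a polynomial of degree one or two. Then, for some $\pi$ with $\pi(i)=j$ and $\pi(i')=j'$, exchanging these two images changes $\varphi(L)$.*

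*Proof.* The exchange changes $L$ by a fixed $\delta\ne0$. The equation $\varphi(t+\delta)=\varphi(t)$ has at most one solution, while $L$ takes at least two values on these permutations. □

Under the conditions of Theorems 1–3, $g$ is nonzero and is not a multiple of a slack of (1)–(4). Indeed, such a slack depends only on the preimage of one column, or on the preimage of a set of two columns. Unless $q_+=q_-=1$, the conditions give $q,q_0,p_0\ge3$ and $p\ge2$. Lemma 5 then shows that $g$ is changed by exchanging two other columns, one from $Q$ and one from $Q_0$. If $q_+=q_-=1$, then $g$ depends on both columns of $Q$ and is not symmetric in them. For sufficiency it is therefore enough to prove $\mathcal V\cap\mathcal A_m=\mathbb Rg$.

A 2-box inequality with $q_+=q_-=1$ or $p_+=p_-=1$ is said to be of *curtain type*.

**Lemma 6.** *Suppose that (5) defines a non-basic facet.*

*(i) Every node variable and every hyperedge variable, dummy rows included, equals one at some tight permutation.*

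*(ii) If there are at least two boxes and (5) is not of curtain type, then $T$ takes at least four values on the tight permutations. In particular, $p,q,p_0,q_0\ge3$.*

*Proof.* (i) Suppose that a variable vanishes on all tight permutations. Its sum over its orbit under permutations of the dummy rows is a nonzero slack of one of (1)–(4), and it lies in $\mathcal V$. So that inequality defines the facet, a contradiction.

(ii) We use only (i) and functions of the variables in $P\times Q$. So we may transpose and change signs to get $p_+,q_+,q_-\ge1$. Since $g$ is not constant, neither is $u$. Choose $i\in P_+$, a row $i'$ minimizing $u$, and columns $j\in Q_+$, $j'\in Q_-$.

If $u$ were constant outside one row $k$, the nodes $(k,j)$ and $(k,j')$ would force values of $L$ differing by at least two. This contradicts (i). Likewise $v$ is not constant outside one column, because its two values would be $\pm1$.

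If $p_+=p_-=1$, the nodes $(i,j)$ and $(i,j')$ force $L\ge0$ and $L\le0$, while $\langle i,j,i',j'\rangle$ forces $|L|=2$. This also contradicts (i). The same argument excludes $q_+=q_-=1$ for four boxes. Hence Lemma 5 applies to $i,i',j,j'$.

On tight permutations, the parity of $T$ determines $L$. If $T$ takes at most three values there, then $L-\psi(T)\in\mathcal V\cap\mathcal A_m$ for some polynomial $\psi$ of degree at most two. Thus $L-cg=\psi(T)$ identically, for some constant $c$. The exchange in Lemma 5 preserves $T$, which is a contradiction. □

### Removing the zero rows and columns

Call a function *$I$-invariant* if it is invariant under all permutations of the set $I$ of rows or columns. We use the following projection principle, which is in the spirit of Kaibel (1997b).

> If $f\in\mathcal A_n$ is invariant under permuting the rows outside $I$ and the columns outside $J$, then $f$ is an affine function of the variables inside $I\times J$.

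To see this, average over the permutations of the rows outside $I$. Each variable with a row outside $I$ becomes a multiple of a slack of (2)–(4), with $I$ as the set of objects. Then do the same for the columns.

Let $p_0,q_0\ge3$, and fix distinct rows $i,i'\in P_0$. We consider three properties.

**(W)** The nodes of type $(0,0)$ are attainable. Moreover, fix distinct $j,j'\in Q_0$, and let $W$ be a matrix indexed by the rows other than $i,i'$ and the columns other than $j,j'$. If
$$W_{kl}-W_{kl'}-W_{k'l}+W_{k'l'}=0\tag{10}$$
holds whenever $\{(i,l),(i',l'),(k,j),(k',j')\}$ is attainable, then it holds for all $k,k',l,l'$.

It suffices here to obtain (10) for all edges $kk'$ of a connected graph on these rows and all edges $ll'$ of a connected graph on these columns.

**(Y)** Either $p_0=3$, or the following holds. Let $Y$ be a function on unordered pairs of columns that vanishes on pairs meeting $Q_0$. Suppose that
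$$Y(j,l)-Y(j',l)-Y(j,l')+Y(j',l')=0$$
whenever a tight permutation assigns rows of $P_0$ to the four distinct columns $j,j',l,l'$. Then $Y=0$.

We say that a table *provides* $(b_1,b_2,b_3,b_4)$ if it assigns rows of $P_0$ to four columns of these classes.

**(H)** For $j\in Q$ and matchings $\mu$ leaving $j$ free, let
$$h_j(\mu)=\alpha_j+\sum_{(k,l)\in\mu}\gamma_k(j,l),\qquad\text{where }\gamma_k(j,l)=\gamma_k(l,j).$$
Suppose that every tight matching $\mu$ satisfies
$$h_j(\mu)=0\quad\text{if $j$ is free and }N_{00}\ge1,\tag{11}$$
$$h_j(\mu)=h_l(\mu)\quad\text{if $j$ and $l$ are free.}\tag{12}$$
Then all $\alpha_j$ and all $\gamma_k(j,l)$ vanish.

We often apply (11) to an $X$-step $t\to t+X$ in which $t$ has $N_{00}\ge1$ and $t+X$ leaves a column of $Q_b$ free. It gives $\gamma_k(j,l)=0$ for all nodes $(k,l)$ of type $X$ and all $j\in Q_b\setminus\{l\}$.

**Lemma 7.** *If (Y) and (H) hold, then every $Q_0$-invariant $f\in\mathcal V$ is $P_0$-invariant. If (W) holds as well, then every $f\in\mathcal V$ is $P_0$-invariant.*

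*Proof.* Let $d\in\mathcal V$ be the difference between $f$ and its image under the exchange of $i$ and $i'$. We have to show that $d=0$.

First we show that (W) makes $d$ invariant under $Q_0$. Let $d'$ be the difference between $d$ and its image under the exchange of $j,j'\in Q_0$. Antisymmetrizing the variables gives $d'=c\,\xi+\sum W_{kl}\zeta_{kl}$, where
$$\xi=x_{ij}-x_{i'j}-x_{ij'}+x_{i'j'},$$
$$\zeta_{kl}=z_{\langle i,j,k,l\rangle}-z_{\langle i',j,k,l\rangle}-z_{\langle i,j',k,l\rangle}+z_{\langle i',j',k,l\rangle}.$$
At a permutation containing the four nodes in (W), the value of $d'$ is the left side of (10). So (10) always holds, and $W_{kl}$ is the sum of a function of $k$ and a function of $l$. Every row sum and column sum of $(\zeta_{kl})$ equals $\xi$, so $d'$ is a multiple of $\xi$. A tight permutation containing $(i,j)$ has $\xi\ne0$. Hence $d'=0$.

Thus $d$ is $Q_0$-invariant under either hypothesis. Next let $k,k'$ be two further rows of $P_0$, if such rows exist. The difference between $d$ and its image under their exchange has the form
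$$Y(\pi i,\pi k)-Y(\pi i',\pi k)-Y(\pi i,\pi k')+Y(\pi i',\pi k').$$
By averaging we may take $Y$ to be $Q_0$-invariant. Subtracting a suitable function $y_j+y_l$ from $Y(j,l)$ leaves the expression unchanged and makes $Y$ vanish on pairs meeting $Q_0$. By (Y), the difference is zero.

By the projection principle, $d$ is now affine in the variables inside $(P\cup\{i,i'\})\times Q$. Antisymmetrizing in $i,i'$ gives
$$d(\pi)=h_{\pi(i)}(\mu)-h_{\pi(i')}(\mu),$$
with $h_j$ as in (H) for $j\in Q$ and $h_j=0$ for $j\in Q_0$. Since $d\in\mathcal V$, equations (11) and (12) hold. Therefore $d=0$. □

Property (W) is its own transpose. So if (W), (Y), (H), and the transposes of (Y) and (H) hold, then every $f\in\mathcal V$ is both $P_0$- and $Q_0$-invariant. It can then be written as
$$f=f_0+\sum_{e\in\mu}\lambda(e)+\sum_{\{e,e'\}\subseteq\mu}\rho(e,e'),\qquad \rho\big((i,j),(k,l)\big)=\rho\big((i,l),(k,j)\big).\tag{13}$$
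Here and below, the two nodes of a pair lie in distinct rows and distinct columns. We call the last identity the *flip rule*.

Let $\tilde\rho(e,e')$ be $\rho(e,e')$ multiplied by the signs of $e$ and $e'$. For $g$ we have $\tilde\rho\equiv1$. The first part of the next lemma is a standard argument for the Boolean quadric polytope (cf. Padberg, 1989).

**Lemma 8.** *Let $f\in\mathcal V$ have the form (13).*

*(i) Let $K+e+e'+e''$ be a matching, where $e,e'$ have the same sign and $e''$ has the opposite sign. If $K$ and $K+e$ are tight, then $\tilde\rho$ has the same value on the three pairs in $\{e,e',e''\}$.*

*(ii) Let $X,X'$ be types of opposite signs. Suppose there is an $XX'X$-chain, that is, tight tables $t,\ t+X,\ t+X+X',\ t+2X+X'$. Then $\tilde\rho$ has one common value on all pairs of types $XX$ and $XX'$.*

*Proof.* (i) All four matchings in the identity
$$f(K+e+e'+e'')-f(K+e'+e'')-f(K+e)+f(K)=\rho(e,e')+\rho(e,e'')$$
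are tight, so the right side vanishes. The same holds with $e$ and $e'$ interchanged.

(ii) By (i), $\tilde\rho$ is constant on each matching of three nodes of types $X,X,X'$. After transposing if necessary, $X$ and $X'$ share their row class. Any two such triples are connected by two kinds of operations: moving one node to an unused row or column of the same class, and exchanging the rows of two nodes. The first keeps one pair. The second keeps the value on one pair, by the flip rule. □

## 5 One and Two Boxes

*Proof of Theorem 1.* Suppose that (5) defines a non-basic facet. If one of $P,P_0,Q,Q_0$ had at most one element, $L$ would take at most two values, determined by a single row or column. Some node would then be unattainable, contrary to Lemma 6(i).

So all four classes have at least two elements, and by Lemma 6(i) each of $N_{++},N_{+0},N_{0+},N_{00}$ is at least two in some tight table. On tight tables these numbers are bounded by $\beta$, $p-\beta+1$, $q-\beta+1$, and $\beta-s$. This gives the conditions.

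Conversely, assume the conditions, and let $t_0,t_1$ be the tables with $L=\beta-1$ and $L=\beta$. Then $(N_{+0},N_{0+},N_{00})$ is at least $(2,2,1)$ in $t_0$ and at least $(1,1,2)$ in $t_1$.

- Table $t_1$ gives (10) for $k\in P$, $k'\in P_0$, $l\in Q$, $l'\in Q_0$. This proves (W).
- If $p_0\ge4$, one of the two tables provides $(+,+,0,0)$. This proves (Y).
- The step $t_0\to t_1$ proves (H).

The transposed properties hold by symmetry, so every $f\in\mathcal V$ has the form (13). For every matching $K+e$ of size $\beta$ we have
$$\lambda(e)+\sum_{e'\in K}\rho(e,e')=0.$$
Here $K$ is nonempty, and any node of $K$ can be moved to a free row or a free column. Hence $\rho(e,\cdot)$ is constant for each $e$. Since $p,q\ge3$, the function $\rho$ is constant. After subtracting a multiple of $g$ we get $\rho=0$, then $\lambda=0$, and then $f_0=0$. □

*Proof of Theorem 2.* We use the notation of (i), transposing in case (ii).

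**Curtain type.** Let $q_+=q_-=1$, and suppose that (5) defines a non-basic facet. As in the proof of Lemma 6, we have $2\le p\le n-2$. Attainability of all nodes forces $\beta\in\{0,1\}$, say $\beta=1$. If $p=2$, a hyperedge on the rows $P$, the column $Q_-$, and a column of $Q_0$ violates Lemma 6(i). If $p=n-2$, the same holds with $P_0$ and $Q_+$. Hence $3\le p\le n-3$, and the remaining conditions follow.

Conversely, (6) gives $\beta\in\{0,1\}$. After transposing and relabeling, $g$ is the indicator of the event $\pi(1)\in S$, $\pi(2)\notin S$, where $3\le|S|\le n-3$. We use two identities of the kind employed by Aurora and Mehta (2014). For $f\in\mathcal A_n$, the alternating sum of $f$ vanishes over the eight combinations of three disjoint row exchanges, and also over the six permutations of three rows. In both cases, each variable is fixed by one of the exchanges involved.

Let $f\in\mathcal V$ and $g(\pi)=1$. Take rows $k,k'\notin\{1,2\}$ with $\pi(k)\in S$ and $\pi(k')\notin S$. There are further rows $r,r'$ with $\pi(r)\notin S$ and $\pi(r')\in S$. The first identity, applied to $(1\,r)$, $(2\,r')$, $(k\,k')$, shows that exchanging $k$ and $k'$ preserves $f(\pi)$. These exchanges connect all permutations with given $\pi(1),\pi(2)$, so $f$ depends only on these two columns. The second identity, applied to $\{1,2,k\}$ and $\{1,2,k'\}$, shows that $f$ is constant where $g=1$. Thus $f\in\mathbb Rg$.

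From now on let $q\ge3$. A tight table is determined by $T$, through
$$A=\lfloor(T+\beta)/2\rfloor,\qquad B=\lfloor(T-\beta+1)/2\rfloor.$$
It exists exactly if $T_0\le T\le\min\{p,2q_+-\beta+1,2q_-+\beta\}$. So the tight tables form a path of alternating $A$- and $B$-steps, and the left side of (6) is the length of this path.

**Necessity.** By Lemma 6(ii), the path has at least four tables and $p,p_0,q_0\ge3$.

Suppose that $q_+,q_-\ge2$ and there are exactly four tables. After a sign change the steps are $A,B,A$, so $B$ takes only two values $B_0,B_0+1$ on the path. The function $(B-B_0)(B-B_0-1)$ lies in $\mathcal V\cap\mathcal A_m$. It is nonzero, since $2\le p,q_-\le n-2$. But it vanishes at the non-tight table obtained by deleting a $B$-node from the last table. Hence it is not a multiple of $g$. This contradiction proves (6). It also proves $q_0\ge4$ when $q_+,q_-\ge2$, because $N_{00}$ then takes five values.

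Now let $Q_0=\{j,k,l\}$. Put $\varepsilon_j=-1$ if column $j$ is assigned to a row of $P$, and $\varepsilon_j=1$ otherwise. Define $\varepsilon_k,\varepsilon_l$ likewise, and let $\Lambda=2L-2\beta+1$. By parity, tight permutations satisfy $\Lambda=\eta\,\varepsilon_j\varepsilon_k\varepsilon_l$ with a fixed sign $\eta$. Therefore
$$f_j=\varepsilon_j\Lambda-\eta\,\varepsilon_k\varepsilon_l\in\mathcal V,\qquad f_j-f_k=(\varepsilon_j-\varepsilon_k)(\Lambda+\eta\,\varepsilon_l).$$
Subject to $\varepsilon_j\ne\varepsilon_k$, the function $L$ takes at least three values: assign exactly one row of $P$ to the three columns consisting of $l$, a column of $Q_+$, and a column of $Q_-$. So $f_j\ne f_k$. Since $g$ is $Q_0$-invariant, $f_j$ is not a multiple of $g$.

In case (i), $f_j\in\mathcal A_m$. In case (ii), $j,k,l$ are rows of the original problem, and $f_j\in\mathcal A_m$ as soon as $j$ is not a dummy. Indeed, $\varepsilon_k\varepsilon_l=\frac12(\varepsilon_k+\varepsilon_l)^2-1$, and $\varepsilon_k+\varepsilon_l$ is affine in $\varepsilon_j$ and $T$. Only the exception stated in (ii) remains.

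**Sufficiency.** After a sign change there is an $ABA$-chain $t_0,t_1,t_2,t_3$, which continues with $t_4=t_3+B$ if $q_-\ge2$. In $t_r$ we have $N_{00}\ge r$ and $N_{+0}\ge3-r$. In $t_0,t_1,t_2$, the pair $(N_{0+},N_{0-})$ is at least $(2,\bar q_-)$, $(1,\bar q_-)$, $(1,\bar q_--1)$, respectively.

*(W).* The tables $t_1$ and $t_2$ give (10) for $k\in P$, $k'\in P_0$, $l\in Q_+$, $l'\notin Q_+$.

*(Y).* If $q_-\ge2$, then $t_2,t_1,t_0$ provide $(+,-,0,0)$, $(+,-,-,0)$, $(+,+,-,-)$. These show in turn that $Y$ vanishes on mixed pairs, on pairs in $Q_-$, and on pairs in $Q_+$.

Let $q_-=1$ and $p_0\ge4$. Either $t_0,t_1$ provide $(+,+,-,0)$ and $(+,-,0,0)$, or $t_1,t_2$ provide $(+,+,-,0)$ and $(+,+,0,0)$. In each case the first quadruple gives $Y(j,l)=Y(j',l)$ for $j,l\in Q_+$ and $j'\in Q_-$. The second makes one side of this equation vanish.

*(H).* The step $t_1\to t_2$ gives $\gamma_k(j,l)=0$ whenever $j$ or $l$ lies in $Q_-$. Table $t_1$ then gives $h_j=0$ for $j\in Q_-$. For $j\in Q_+$, the function $h_j$ vanishes on $t_0$ by (12) and on $t_1$ by (11). So its remaining coefficients vanish too.

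If $q_0\ge4$, one of the tables has $2\le N_{00}\le q_0-2$, which proves the transpose of (Y). Also, three consecutive tables have $1\le N_{00}\le q_0-1$, and their two steps prove the transpose of (H). In the exceptional case of (ii), every function in $\mathcal A_m$ is already invariant under the three dummies. In all cases, every $f\in\mathcal V\cap\mathcal A_m$ has the form (13).

Apply Lemma 8(ii) to $t_0,\dots,t_3$ and, if $q_-\ge2$, to $t_1,\dots,t_4$. It shows that $\tilde\rho$ is constant. After subtracting a multiple of $g$ we have $\rho=0$. The steps give $\lambda=0$, and then $f_0=0$. □

## 6 Four Boxes

This section proves Theorem 3 and Corollary 4. For a partial permutation with table $N$ and for $a,b\in\{+,-\}$, define the weight vector $w_{ab}$ by
$$\begin{aligned}
w^1_{ab}&=2N_{ab}+2N_{-a,-b}+N_{+0}+N_{-0},& w^3_{ab}&=3N_{ab}+N_{-a,-b}+N_{a0}+N_{0b},\\
w^2_{ab}&=2N_{ab}+2N_{-a,-b}+N_{0+}+N_{0-},& w^4_{ab}&=4N_{ab}+2N_{a0}+2N_{0b}+N_{00}.
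\end{aligned}$$
Put
$$c_{ab}=(p,\ q,\ p_a+q_b,\ n+p_a-p_{-a}+q_b-q_{-b}),\qquad r_{ab}=(4,\ 4,\ 2+\bar p_a\bar q_b,\ 2\bar p_a+2\bar q_b).$$
For a full permutation, the row and column sums of its table give
$$w_{ab}=c_{ab}+ab\,L\cdot\mathbf 1.\tag{14}$$
Conditions (7)–(9) say precisely that $r_{ab}\le c_{ab}-(\beta_{ab}-1)\mathbf 1$.

### Necessity

Suppose that (5) defines a non-basic facet. By Lemma 6, we have $p,q,p_0,q_0\ge3$. By (14), tight permutations satisfy $w_{ab}\le c_{ab}-(\beta_{ab}-1)\mathbf 1$. We apply Lemma 6(i) as follows.

- If $p_a,q_b\ge2$, a hyperedge inside $P_a\times Q_b$ forces $w_{ab}\ge(4,4,6,8)$.
- If exactly one of $P_a,Q_b$ is a singleton, add a zero row or zero column to it. A hyperedge inside the enlarged box forces $(w^3_{ab},w^4_{ab})\ge(4,6)$.
- If both are singletons, their node forces $(w^3_{ab},w^4_{ab})\ge(3,4)$.

This proves (8) and (9). It also proves (7), unless both $P_a\times Q_b$ and $P_{-a}\times Q_{-b}$ have a singleton side. In that case we may assume $p_{-a}=q_b=1$, because $p,q\ge3$. Then (8) for these two boxes is (7).

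It remains to prove condition (i). We distinguish the number of singletons among $P_\pm,Q_\pm$, which is at most two.

*Two singletons.* After sign changes, $p_-=q_-=1$. Conditions (7)–(9) give
$$\beta\ge\max\{1,s\},\qquad p_+,q_+\ge\beta+2.\tag{15}$$
Suppose that $\min\{p_0,q_0\}=3$. Then $\min\{p,q\}=s+3$, so $\beta=s$ and $\beta\le T\le\beta+3$. Tight tables therefore have $A+D\in\{\beta,\beta+1\}$. If $D=1$, they have $B=C=0$ and hence $A=\beta-1$. Thus
$$(A-\beta)(A-\beta-1)-2D\in\mathcal V\cap\mathcal A_m.$$
This function takes opposite signs at $(A,B,C,D)=(\beta,0,0,1)$ and $(\beta+2,0,0,0)$. So it is not a multiple of $g$, a contradiction.

*One singleton.* Say $p_-=1$. Adding (9) for $(-,+)$ and $(-,-)$ gives $2(p_0+2)\ge11$. Hence $p_0\ge4$.

*No singleton.* Suppose that $p_0=q_0=3$. By Lemma 6(ii), all values $N_{00}=0,1,2,3$ occur in tight tables. After a sign change, those with $N_{00}=3$ have $L=\beta$. Then tight tables have $B+C=\tau$ for $N_{00}\in\{2,3\}$ and $B+C=\tau-1$ for $N_{00}\in\{0,1\}$, with some fixed $\tau\ge1$. Put
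$$\delta=N_{+0}-N_{0+}=p_+-q_+-B+C.$$
For $N_{00}=3$ we have $\delta=0$. For tight tables with $N_{00}=2$ we have $|\delta|\le1$, and hence $\delta=0$ by parity. So $f=(B+C-\tau+1)\delta$ vanishes on all tight tables. Its quadratic part is $C^2-B^2$, so $f\in\mathcal A_m$.

Deleting a negative node from a tight matching with $N_{00}=3$ gives a non-tight zero of $f$. On the other hand, take a matching that contains an $A$-node and a $D$-node and leaves only one row of $P_+$ and one column of $Q_-$ free. It has $\delta=1$. Exchanging the columns of these two nodes preserves $\delta$ and raises $B+C$ by two. So $f\ne0$, and $f$ is not a multiple of $g$, a contradiction.

### Sufficiency: attainable partial permutations

From now on, assume the conditions of Theorem 3. By (7), we have $p,q\ge4$.

**Lemma 9.** *Let $\nu$ be a partial permutation that misses some row of $P_0$ or some column of $Q_0$. If $w_{ab}(\nu)\le r_{ab}$ for all $a,b\in\{+,-\}$, then $\nu$ is attainable.*

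*Proof.* Complete $\nu$ by matching the remaining rows and columns in decreasing order of $u$ and $v$. The types of the added nodes lie on one of the six monotone lattice paths from $(+,+)$ to $(-,-)$ in the $3\times3$ table. These paths are exactly the sets of types with coefficient zero in the six distinct forms among the $w^t_{+-}$ and $w^t_{-+}$. So one of these forms has the same value on the completion as on $\nu$. By (14) and (7)–(9), the completion has $L\ge\beta-1$. After a sign change, the same argument gives a completion with $L\le\beta$.

Suppose that $\nu$ misses $j\in Q_0$; the case of a row is the transpose. Exchanges of $j$ with other missed columns connect all completions, and each changes $L$ by at most two. A path between our two completions cannot skip both $\beta-1$ and $\beta$. □

We now verify (W), (Y), and (H). Their transposes follow because the conditions are symmetric. Every partial permutation used below meets at most three rows of $P_0$ and at most three columns of $Q_0$. Since $p_0+q_0\ge7$, only the weights need checking.

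*(W).* Fix $k\in P$ and $l\in Q$ in classes of size at least two, and let $k',l'$ be arbitrary. The four nodes in (W) have weight at most $(2,2,\bar p_a+\bar q_b,2\bar p_a+2\bar q_b)\le r_{ab}$. So they are attainable. For $k'\in P_0$ they include a node of type $(0,0)$.

*(Y).* Two nodes in $P_0\times Q$ together with two nodes of type $(0,0)$ have weight at most $(0,2,2,2\bar q_b+2)\le r_{ab}$. Hence $Y=0$.

*(H), with at most one singleton.* Here all $r_{ab}\ge(4,4,4,6)$. We proceed in four steps.

1. Let $k\in P$, $j\in Q_+$, $l\in Q_-$. Assign $k$ to a zero column, assign zero rows to $j$ and $l$, and add a node of type $(0,0)$. The weights are at most $(1,2,2,5)$. So some tight $\mu$ with $N_{00}\ge1$ leaves $k,j,l$ free. One of $\mu+(k,j)$ and $\mu+(k,l)$ is tight, since the added nodes have opposite signs. By (11), $\gamma_k(j,l)=0$.

2. Let $k\in P_a$ with $p_a\ge2$, and let $j,l\in Q_b$ be distinct. Choose $k'\in P_{-a}$ and $l'\in Q_{-b}$. Take the node $(k,l)$, assign $k'$ to a zero column, assign zero rows to $j$ and $l'$, and add a node of type $(0,0)$. Then $w_{ab}=(3,4,4,7)\le r_{ab}$, and the other weights are at most $(3,4,3,5)$. In a resulting tight matching, replace $(k,l)$ by $(k',l')$. This preserves tightness. By (11) and step 1, $\gamma_k(j,l)=\gamma_{k'}(j,l')=0$.

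3. Use the matching of step 1, with $k$ the singleton row if there is one. Equation (11) gives $\alpha_j=0$ for all $j\in Q$.

4. Let $P_a=\{k\}$, let $j,l\in Q_b$ be distinct, and let $l'\in Q_{-b}$. Take $(k,l)$ and assign zero rows to $j$ and $l'$. The weights are at most $(2,4,4,6)$. By (12) and the previous steps, $\gamma_k(j,l)=\gamma_k(l',l)=0$.

*(H), with two singletons.* Let $p_-=q_-=1$, and write tables with $D=0$ as $(A,B,C)$. By (15), the following tables are tight:
$$(\beta,0,0),\quad(\beta,1,0),\quad(\beta,0,1),\quad(\beta+1,1,0),\quad(\beta+1,0,1),\quad(\beta+1,1,1).\tag{16}$$
All but the first have $N_{00}\ge1$. The $A$-steps starting at $(\beta,1,0)$ and $(\beta,0,1)$ give $\gamma_k=0$ for $k\in P_+$. Then (11) at $(\beta,1,0)$ and (12) at $(\beta,0,0)$ give $\alpha=0$. Finally, $(\beta,0,1)$ leaves columns of both $Q_+$ and $Q_-$ free, so (11) gives $\gamma_k=0$ for $k\in P_-$.

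### Sufficiency: the coefficients

By Lemma 7, every $f\in\mathcal V$ has the form (13). We show that all coefficients vanish after a suitable multiple of $g$ is subtracted.

For a type $X$, let $E_X(r)$ be the statement that
$$\lambda(e)+\sum_{e'\in K}\rho(e,e')=0$$
for all matchings $K+e$ of $r+1$ nodes of type $X$. We use it only when such matchings exist. The statement $E_X(0)$ gives $\lambda=0$ on type $X$. The statements $E_X(r)$ and $E_X(r+1)$ together give $\rho=0$ on $XX$ and $\lambda=0$ on $X$.

**No singleton.** One node of each of the types $A,B,C,D$ and three nodes of type $(0,0)$ have weights $(4,4,4,7)$. By Lemma 9 they lie in a tight permutation, whose table we call $t$. After a sign change, $t$ has $L=\beta$.

Consider a matching of four nodes, one of each type. Extend it to a matching with table $t$, and apply Lemma 8(i) to its triples of types $A,D,B$ and $A,D,C$. This shows that $\tilde\rho$ has one value on its five pairs other than $BC$. Exchanging two rows or two columns within a class fixes one of these five pairs, so the value is the same for all such quadruples. By the flip rule, $BC$-pairs have this value too. After subtracting a multiple of $g$, we have $\rho=0$ on all pairs of distinct types.

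Consequently, an $X$-step that raises the count of $X$ from $r$ to $r+1$ proves $E_X(r)$. Write $t_X$ for the count of $X$ in $t$.

- Let $X\in\{A,D\}$. The $X$-step ending at $t$ proves $E_X(t_X-1)$. If $t_X\ge2$, the one ending at $t-X-B$ proves $E_X(t_X-2)$.
- Let $X\in\{B,C\}$. The $X$-step ending at $t-A$ proves $E_X(t_X-1)$. If $t_X\ge2$ and $t$ has $N_{00}\ge4$, the one ending at $t-A-D-X$ proves $E_X(t_X-2)$.
- If $t$ has $N_{00}=3$, it leaves a row or column free, since $p_0+q_0\ge7$. Negating both $u$ and $v$ if necessary, we may assume that this is a row of $P_+$ or a column of $Q_-$. Then $t-D-C+B$, respectively $t-A-C+B$, is a tight table with $L=\beta-1$ and $N_{00}=2$. The steps ending there prove $E_B(t_B)$ and, if $t_C\ge2$, also $E_C(t_C-2)$.

Thus $\lambda=0$, and $\rho=0$ on $XX$ whenever $t_X\ge2$. Evaluating at $t$ gives $f_0=0$.

We claim that the tight tables are connected by moves that add a node, delete a node, or replace one node by another. From a tight table with $T>T_0$ we can delete a positive node if $L=\beta$, and a negative node if $L=\beta-1$. So consider two tight tables $N\ne N'$ with $T=T_0$. They agree in $A+D$ and in $B+C$.

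If they differ in only one of the pairs $(A,D)$ and $(B,C)$, a replacement towards $N'$ is feasible by convexity. Otherwise, by symmetry, both $A$ and $B$ are larger in $N'$. Then $N$ has a free row in $P_+$. It also has a free column, since $T_0<\min\{p,q\}$. So we can replace a $D$-node by an $A$-node, or a $C$-node by a $B$-node. This brings $N$ closer to $N'$ and proves the claim.

Call $X$ *bad* if $\rho$ does not vanish on $XX$, and suppose that a bad type exists. By Lemma 9, two nodes of that type are attainable. Walk from $t$ to such a table, and stop when some bad type $X$ first has count two. All other bad types then have count at most one. So at a matching with this table, $f$ equals $\rho$ on the unique $XX$-pair. Every $XX$-pair occurs in this way, which contradicts the badness of $X$. Hence $f=0$.

**One singleton.** After transposing and changing signs, we may assume $p_-=1$ and $T_0\equiv\beta-1\pmod2$. Define integers $\sigma,\tau\ge0$ by $\sigma+\tau=T_0$ and $\sigma-\tau=\beta-1$. Then $\tau=0$ or $\sigma+\tau=s$. Conditions (7) and (8) give
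$$\tau=0\ \Rightarrow\ p_+,q_+\ge\sigma+3,\ \ p_++q_-\ge\sigma+6;\qquad\quad \sigma=0\ \Rightarrow\ p_++q_+\ge\tau+5.\tag{17}$$
In all cases,
$$p_+\ge\sigma+\tau+2,\qquad q_+\ge\sigma+2,\qquad q_-\ge\tau+2.$$
For $\tau=0$ this follows from (17) and $q_-\ge2$. For $\sigma+\tau=s$ it follows from $q_0\ge3$ and from (9) with $a=-$, which reads $2q_+\ge2\sigma+4$ and $2q_-\ge2\tau+3$.

We therefore have the following paths of tight tables $(A,B)$, according to the use of the singleton row.

| Singleton row | $T=T_0$ | $T=T_0+1$ | $T=T_0+2$ | $T=T_0+3$ |
|---|---|---|---|---|
| free | $(\sigma,\tau)$ | $(\sigma+1,\tau)$ | $(\sigma+1,\tau+1)$ | $(\sigma+2,\tau+1)$ if $p_+\ge\sigma+\tau+3$ |
| $D=1$ | $(\sigma-1,\tau)$ if $\sigma\ge1$ | $(\sigma,\tau)$ | $(\sigma,\tau+1)$ | $(\sigma+1,\tau+1)$ |
| $C=1$ | $(\sigma,\tau-1)$ if $\tau\ge1$ | $(\sigma+1,\tau-1)$ if $\tau\ge1$ | $(\sigma+1,\tau)$ | $(\sigma+2,\tau)$ if $q_+\ge\sigma+3$ |

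One of the three paths is a complete $ABA$-chain. Indeed, if the first two are incomplete, then $\sigma=0$ and $p_+=\tau+2$. In that case (17) gives $\tau\ge1$ and $q_+\ge3$. By Lemma 8(ii), we may thus assume that $\rho=0$ on $AA$ and $AB$.

Each path contains an $A$-step; for the third path and $\tau=0$, this follows from (17). These steps give $\lambda=0$ on $A$, and $\rho=0$ on $AD$ and $AC$. By the flip rule, $\rho=0$ on $BC$.

The $B$-step of the first path gives $E_B(\tau)$. That of the second path then gives $\rho=0$ on $BD$. If $\tau\ge1$, that of the third path gives $E_B(\tau-1)$. So $\lambda=0$ on $B$, and $\rho=0$ on $BB$ if $\tau\ge1$. The tables with $B=\tau$ now give $f_0=0$, and $\lambda=0$ on $C$ and $D$.

It remains to treat $BB$ for $\tau=0$. If $p_+\ge\sigma+4$, the table $(\sigma+2,2)$ with free singleton row is tight. Otherwise $q_-\ge3$ by (17), and the table $(\sigma+1,2)$ with $D=1$ is tight. In both cases $\rho=0$ on $BB$.

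**Two singletons.** Let $p_-=q_-=1$, with the notation of (16). If $\beta>s$, an $ABA$-chain starts at $(\beta-1,0,0)$. If $\beta=s$, then $p_0,q_0\ge4$ gives $p_+,q_+\ge\beta+3$, and an $ABA$-chain starts at $(\beta,0,1)$. By transposition there is also an $ACA$-chain. So we may assume that $\rho=0$ on $AA$, $AB$, and $AC$.

The first five tables of (16) give $\lambda=0$ on $A,B,C$, and $f_0=0$. The last one gives $\rho=0$ on $BC$, and the flip rule gives $\rho=0$ on $AD$. There are no pairs of other types. Finally, the tight table $(A,B,C,D)=(\beta-1,0,0,1)$ gives $\lambda=0$ on $D$.

In all three cases $\mathcal V=\mathbb Rg$. This completes the proof of Theorem 3. □

*Proof of Corollary 4.* A nonempty face requires $-m\le\beta\le m+1$. Counting the vectors $u$ and $v$ gives the upper bounds.

For the lower bound, let $|\beta|\le m/4$. Let each of the values $0,\pm1$ occur at least $m/4$ times among $u_1,\dots,u_m$ and at least $n/4$ times in $v$. A fraction of all pairs $(u,v)$ that is bounded away from zero has this property. The left sides of (7)–(9) are at least $m/2$, and their right sides are at most $m/4+8$. So Theorem 3 applies for $m\ge32$.

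The facet determines $g$ up to a factor. By Lemma 5, exchanging two rows, or two columns, preserves $g$ exactly if they belong to the same class. Hence the facet determines the two partitions into classes, which leaves at most $36$ pairs $(u,v)$. For each pair, a single tight permutation leaves at most two values of $\beta$. So each facet is counted at most $72$ times. □

## 7 Conclusion

Whether a box inequality adds a facet to the basic relaxation of $\mathcal{SQAP}_{m,n}$ can be decided by a constant number of arithmetic operations and comparisons on its parameters. For given $u$, $v$, and $\beta$, the answer is the same for all admissible $m$, apart from the exception in Theorem 2(ii). As $m$ grows, almost all box facets have four boxes.

We have not studied the separation of these facets or their effect in a cutting plane code. We also leave open the classification for the non-symmetric polytope, where the flip rule is not available.
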